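\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bk}{\mathbf{k}}

\title{Two tokens of context reveal the space of tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) samples each token of its response and feeds it back into its context window. Suppose that an observer uses a single prompt and sees only one number per sampled token, computed by an unknown many-to-one function. We prove that the distribution of these numbers generically determines the space of tokens, provided that the window holds at least two tokens. For softmax sampling, measured by a function that peaks on a smooth stratum, the entire token subspace is determined up to an affine map, singularities included. For an arbitrary analytic sampling law on a compact manifold, the manifold, the law and the measurement are determined up to diffeomorphism. For a finite vocabulary of any size, a measurement with three values determines the whole model, and this is false for a window of length one.
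\end{abstract}

\section{Introduction}

The tokens of a large language model (LLM) form a subset $T$ of a latent space $X=\R^D$, called the \emph{token subspace}. Experiments on open models indicate that $T$ resembles a sample from a stratified space, with singularities that may matter for how the model behaves \cite{rds,rdc}. Robinson, Dey and Kushner \cite{rdk} asked whether this space can be recovered from behavior alone. They treated an LLM as a deterministic autoregression $x_t=f(x_{t-n},\dotsc,x_{t-1})$, observed through a function $g$. For generic $f$ and $g$, they argued that prompting with each token in turn, and recording enough values $g(x_t)$, gives a homeomorphic copy of $T$.

They pointed out two limitations. The copy of $T$ does not retain its geometry, and an actual LLM samples its tokens. The second limitation changes the nature of the problem. Each step brings in more randomness than one measurement can report, so a list of measurements no longer determines the hidden token. One can only hope that the \emph{distribution} of the measurements determines the model. For a window of length $n=1$, even this hope meets a classical obstruction: tokens with the same measurement can be mixed linearly, which changes the model without changing anything observable \cite{gilbert}.

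This article shows that a longer context window removes the obstruction. When $n\ge2$, a token is \emph{copied} from one slot of the window to the next, and copying is incompatible with linear mixing. We use this to extract from the measurements the rule for multiplying two functions of a token. The space of tokens is then recovered from its ring of functions.

\subsection{Contributions}

We prove this principle for every $n\ge2$ in three settings. Each result uses one prompt and one scalar measurement per token, and none assumes that the measurement function is known.
\begin{itemize}
\item For a finite vocabulary, Algorithm \ref{alg:main} recovers almost every model from a coarse label of its tokens (Theorem \ref{thm:finite}). The bound $n\ge2$ is sharp.
\item For a token manifold with an arbitrary analytic sampling law, the distribution of $3n+1$ measurements generically determines the manifold and the model, whatever the dimension (Theorem \ref{thm:analytic}).
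\item For smooth softmax sampling with a long enough window, the same data generically determine the token subspace up to an affine map (Theorem \ref{thm:softmax}). Away from one smooth point, the subspace may be any compact set.
\end{itemize}
The last two results rest on a local rigidity statement for general smooth sampling laws, Proposition \ref{prop:local} in the Appendix.

\subsection{Related work}

The deterministic theory goes back to Takens \cite{takens,syc}. Its standard stochastic extensions either fix the realization of the noise \cite{stark} or require multivariate signals \cite{muldoon}. Delay vectors for diffusions are considered in \cite{garcia}. We do not observe the noise, and Theorem \ref{thm:analytic} does not assume that it is additive or generated by a diffusion.

Blackwell and Koopmans \cite{bk} asked when a function of a Markov chain determines the chain. Gilbert \cite{gilbert} and Ito, Amari and Kobayashi \cite{iak} described the linear ambiguity for first-order chains. Positive results usually rely on observations that distinguish hidden states. This may happen through generic emission probabilities \cite{amr}, through injective observation operators \cite{hushum}, or because the state is a function of finitely many observations \cite{caring}. In our setting a whole level set of tokens has the same emission, and identification comes from the window.

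For LLMs, full next-token probabilities determine the output embedding up to a linear map \cite{roeder,carlini}, and outputs on soft tokens determine the weights of a generic LLaMA-style decoder up to its symmetries \cite{konda}. Those results see the identity of each output token, which our observer does not.

We borrow several tools. The first step of our proofs is the uniqueness of minimal linear realizations \cite{schutz,iak}. Exposing a hidden variable by conjugating observable operators is in the spirit of \cite{hushum}. Reading Taylor coefficients from an expansion at a nondegenerate critical point is familiar from inverse spectral theory \cite{cdvg}. The last step of Theorem \ref{thm:softmax} uses the rank argument behind \cite{roeder,carlini}.

\section{Preliminaries}

We replace the deterministic update of \cite{rdk} by a random one.

\begin{definition}
A \emph{model} with window $n$ consists of a compact set $T\subset\R^D$, a probability measure $\mu$ with support $T$, a \emph{transition density} $p:T^{n+1}\to(0,\infty)$ with $\int p(w,c)\,\mu(dc)=1$ for all $w\in T^n$, and a \emph{measurement} $g:T\to\R$. Both $p$ and $g$ are restrictions of smooth functions.

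Given a \emph{prompt} $w=(x_{1-n},\dotsc,x_0)\in T^n$, the token $x_t$ is drawn from $p(x_{t-n},\dotsc,x_{t-1},\cdot)\,\mu$ for $t=1,2,\dotsc$. The \emph{response law} $\cL_m(w)$ is the joint distribution of $g(x_1),\dotsc,g(x_m)$.
\end{definition}

The response law is what one estimates by clearing the window and repeating a query. Objects belonging to a second model carry primes. Two models that we compare always have the same window $n$.

\begin{definition}
A \emph{score} $s:X^{n+1}\to\R$ defines the transition density
\[
p(w,c)=e^{s(w,c)}\Big/\int e^{s(w,x)}\,\mu(dx).
\]
A \emph{softmax model} has $s(w,c)=\langle f(w),c\rangle$ for a smooth $f:X^n\to X$. A model is \emph{analytic} if $T$ is a compact connected real-analytic manifold without boundary, $\mu$ has a positive analytic density, and $p$ and $g$ are analytic.
\end{definition}

Softmax models use the sampling rule of an LLM with tied embeddings, with $f$ playing the role of the transformer. If the embeddings are untied, $T$ should be read as the set of output vectors.

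When $T$ is infinite, we need it to be smooth near one point.

\begin{definition}
A model has a \emph{peak} of dimension $d\ge1$ at $o\in T$ if
\begin{enumerate}
\item near $o$, the set $T$ is a smooth $d$-dimensional submanifold on which $\mu$ has a smooth positive density, and
\item $o$ is the only point at which $g|_T$ attains its maximum, and the Hessian of $g|_T$ is nondegenerate there.
\end{enumerate}
The peak is \emph{spanning} if no nonzero affine function on $X$ vanishes to infinite order along $T$ at $o$.
\end{definition}

Having a peak, or a spanning peak, is an open condition on $g$, and $o$ depends continuously on $g$. If condition (1) holds everywhere, then having a peak is also dense: subtract $\epsilon|x-o|^2$ from $g$, where $o$ is any maximizer.

\section{Methods}

The mechanism is easiest to see when $T$ has $N<\infty$ elements. Linear algebra then recovers the operator that advances the window, but only in an unknown basis of the $N^n$-dimensional space of functions of the context. Algorithm \ref{alg:main} finds the correct basis. It forms two operators, which measure the token entering the window and the token leaving it. Neither disturbs the $n-1$ tokens in between. Generically, the operators commuting with both are exactly the functions of those $n-1$ tokens.

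\begin{algorithm}
\caption{Recovering the tokens from one response law}
\label{alg:main}
\begin{algorithmic}[1]
\Require $n$ and the law $\cL_m(w)$ with $m=2N^n-1$
\State Factor the Hankel matrix of the law to get a minimal realization $\Pr(y_1,\dotsc,y_j)=\lambda B_{y_1}\dotsm B_{y_j}u$
\State $B\gets\sum_yB_y$, \quad $H_n\gets B^{-1}\sum_y yB_y$, \quad $H_0\gets B^{-n}H_nB^n$
\State $\mathcal Z\gets$ the center of the unital algebra generated by $H_0$ and $H_n$
\State $\mathcal C\gets\mathcal Z$; repeat $n-1$ times $\mathcal C\gets B(\mathcal C\cap\mathcal Z)B^{-1}$
\State Take one token $c$ for each minimal idempotent $e_c$ of $\mathcal C$
\State For each context $v$, set $e_v\gets\prod_{i=1}^nB^{i-n}e_{v_i}B^{n-i}$
\State \Return the numbers defined by $H_ne_c=g(c)e_c$ and $e_vBe_cu=\Pr(c\mid v)\,e_vu$
\end{algorithmic}
\end{algorithm}

\begin{theorem} (proven in the Appendix)
\label{thm:finite}
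Let $|T|=N$. Suppose that $g$ takes at least three values, each on at most $N/2$ tokens. For almost every table of transition probabilities and every prompt $w$, the following hold.
\begin{enumerate}
\item If $n\ge2$, Algorithm \ref{alg:main} returns the table and $g$, up to relabeling the tokens. Any model with at most $N$ tokens and a prompt $w'$ such that $\cL'_{2N^n-1}(w')=\cL_{2N^n-1}(w)$ has the same table and measurement, up to relabeling.
\item If $n=1$ and two tokens other than $w$ have the same measurement, then infinitely many tables on $T$, no two related by a relabeling, give the same laws $\cL_m(w)$ for all $m$.
\end{enumerate}
\end{theorem}

When $T$ has positive dimension, advancing the window smooths out functions and has no bounded inverse, so Algorithm \ref{alg:main} does not apply. We work instead with responses whose measurements are all close to the maximum of $g$. Their tokens are all close to the peak, and there the argument can be rebuilt in a ring of formal power series.

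In the next statement, an entire function is real on real arguments, and entire functions carry the topology of uniform convergence on compact complex sets. Smooth functions carry the topology of uniform convergence of all derivatives on compact sets. Both are Baire spaces, so residual sets are dense.

\begin{theorem} (proven in the Appendix)
\label{thm:analytic}
Let $n\ge2$. Let $T\subset X$ be a compact connected analytic manifold of positive dimension, let $\mu$ have a positive analytic density, and fix a prompt $w$. For a residual set of entire scores and measurements $(s,g)$, the model has a peak and the following property.

If an analytic model with a peak, of any dimension, satisfies $\cL'_{3n+1}(w')=\cL_{3n+1}(w)$ for some prompt $w'$, then there is an analytic diffeomorphism $\Phi:T'\to T$ with
\[
g'=g\circ\Phi,\qquad \Phi_*\big(p'(v,\cdot)\mu'\big)=p(\Phi v_1,\dotsc,\Phi v_n,\cdot)\,\mu\quad\text{for all }v\in T'^{\,n}.
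\]
\end{theorem}

Softmax sampling lets us drop both analyticity and the manifold hypothesis, and it gives geometry as well as topology.

\begin{theorem} (proven in the Appendix)
\label{thm:softmax}
Let $n\ge2$. Let $\mu$ be any probability measure with compact support $T\subset X=\R^D$, and fix a prompt $w$. Let $\mathcal G$ be the open set of smooth $g$ having a spanning peak whose dimension satisfies $nd\ge D$. For a residual set of $(f,g)\in C^\infty(X^n,X)\times\mathcal G$, the softmax model has the following property.

If a softmax model with a peak and with $D'\le D$ satisfies $\cL'_{3n+1}(w')=\cL_{3n+1}(w)$ for some prompt $w'$, then $D'=D$ and there is an invertible affine map $M$ with
\[
M(T')=T,\qquad g'=g\circ M\text{ on }T',\qquad M_*\mu'=e^{\ell}\mu
\]
for some affine function $\ell$.
\end{theorem}

The ambiguity in Theorem \ref{thm:softmax} cannot be reduced, since an affine change of $T$ and a factor $e^\ell$ in $\mu$ can both be absorbed into $f$. In none of the theorems is the second model assumed to be generic. If it is, the restrictions on its size can be dropped by exchanging the two models.

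\section{Results}

We first check that Theorem \ref{thm:finite} applies to softmax models, whose tables form a null set when $D$ is small.

\begin{corollary}
\label{cor:softmax}
Let $n\ge2$, index the tokens by $1,\dotsc,N$, and let $g$ be as in Theorem \ref{thm:finite}. Fix vectors $f(v)\in\R^D$, one for each context $v$, that are linearly independent over $\mathbb Q$. For almost every choice of the $N$ token vectors, part (1) of Theorem \ref{thm:finite} holds for the softmax model. If the $f(v)$ also affinely span $\R^D$, the recovered table determines $T$ up to affine equivalence.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:finite} requires only that a certain nonzero polynomial in the unnormalized entries $\mu(c)e^{\langle f(v),c\rangle}$ does not vanish. Distinct monomials in these entries are multiples of exponentials of distinct linear forms in the token vectors. The polynomial is therefore a nonzero analytic function of those vectors. For the last claim, the constants and the functions $c\mapsto\log\Pr(c\mid v)-\log\Pr(c\mid v_0)$ span the affine functions on $T$.
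\end{proof}

The independence hypothesis can be checked for transformers. Consider one that is analytic in its weights, has an untied output layer, and is run on the last $n$ tokens. Its final state has the form
\[
f(v)=\mathrm{Norm}\Big(z_v+\sum_i\kappa_{i,v}\,\sigma(\langle\omega_i,h_v\rangle)\,\beta_i\Big).
\]
Here $z_v$ and $h_v$ come from earlier layers, $\omega_i$ and $\beta_i$ are weight vectors, and $\kappa_{i,v}$ is either $1$ or a linear gate in $h_v$. Suppose that $\sigma$ is not a polynomial and that $d\,\mathrm{Norm}$ is nowhere zero. Suppose also that some setting of the earlier layers makes the $h_v$ nonzero and distinct up to sign, a variant of the injectivity studied in \cite{nikolaou}.

Let $\sum_vk_vf(v)=0$ hold for all weights. Differentiating in $\beta_1$ at $\beta=0$ and expanding $\sigma$ gives
\[
\sum_vk_v\,\kappa_{1,v}\,\langle\omega_1,h_v\rangle^j\,d\,\mathrm{Norm}(z_v)=0
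\]
for infinitely many $j$. Choose weights for which all $\kappa_{1,v}$ are nonzero and the $|\langle\omega_1,h_v\rangle|$ are nonzero and distinct. Letting $j\to\infty$ shows that every $k_v$ is zero. Each of the countably many rational relations thus holds only on a null set of weights. Consequently, \emph{for almost every such transformer, the distribution of the token indices modulo $3$ in its response to one prompt determines its whole next-token table, up to relabeling}.

The dimensions of {\tt Llemma-7B}, the example in \cite{rdk}, illustrate Theorem \ref{thm:softmax}. There $n=D=4096$, so $nd\ge D$ holds for a peak on a stratum of any positive dimension, and $3n+1=12289$. For a continuum of tokens with these parameters, the theorem determines every stratum and every isolated token, including components that do not contain the peak. It also determines all Euclidean distances after an affine normalization, such as making the smallest ellipsoid containing $T$ the unit ball.

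\section{Discussion}

These results support the thesis of \cite{rdk} that the token subspace is a property of the behavior of an LLM. The link survives sampling, and it does not depend on prompting with the tokens that are to be recovered. The price of using one prompt is that we recover the tokens without their names.

All three theorems concern exact distributions, and we prove no bound on the number of responses needed. Algorithm \ref{alg:main} uses matrices of size $N^n$. Theorems \ref{thm:analytic} and \ref{thm:softmax} use an expansion of rare events to all orders, and idealize the tokens as a continuum. They should not be read as practical attacks.

We do not know whether Theorem \ref{thm:finite} extends to every nonconstant measurement, or whether the peak in Theorem \ref{thm:softmax} may be singular. We have shown that $n\ge2$ is necessary only for general tables on a finite vocabulary. The additional structure in Theorems \ref{thm:analytic} and \ref{thm:softmax} might allow $n=1$.

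\section*{Appendix: rigidity of sampled autoregressive processes}

Throughout, we write the arguments of $p$ as $(a,b,c)$. Here $a$ is the token leaving the window, $b$ lists the $n-1$ tokens that stay, and $c$ is the new token.

\subsection*{Finite vocabularies}

The first lemma is a case of known results on representations of free products \cite{alb}. We include a short proof.

\begin{lemma}
\label{lem:irreducible}
Let $\Delta$ be a diagonal $N\times N$ matrix with at least three distinct eigenvalues, whose multiplicities satisfy $N_i\le N/2$. For $P$ outside a proper algebraic subset of $GL_N(\mathbb C)$, the matrices $\Delta$ and $P^{-1}\Delta P$ have no common invariant subspace other than $0$ and $\mathbb C^N$.
\end{lemma}

\begin{proof}
Let $0<k<N$ and $l=N-k$. The $\Delta$-invariant subspaces of dimension $k$ that meet the eigenspaces in dimensions $k_i$ form a variety of dimension $\sum k_i(N_i-k_i)=kl\sum\alpha_i\beta_i$. Here $\alpha_i=k_i/k$ and $\beta_i=(N_i-k_i)/l$ are probability vectors.

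We claim that $\sum\alpha_i\beta_i<1/2$. If some $\alpha_j>1/2$, then $\beta_j<1/2$ because $N_j\le N/2$, and so
\[
\sum\alpha_i\beta_i\le\alpha_j\beta_j+(1-\alpha_j)(1-\beta_j)<1/2.
\]
The case $\beta_j>1/2$ is symmetric. Otherwise the sum is at most $1/2$. Equality would force $\alpha_i=\beta_i=1/2$ for every $i$, leaving only two eigenvalues.

A common invariant subspace $W$ gives a pair $(W,W')$ of $\Delta$-invariant subspaces with $PW=W'$. Such pairs form a variety of dimension less than $kl$, and each pair imposes $kl$ conditions on $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\Delta=\mathrm{diag}(g)$, and let $P_b$ be the matrix with entries $\Pr(c\mid a,b)$, with rows indexed by $a$. Assume that every $P_b$ is invertible and satisfies the conclusion of Lemma \ref{lem:irreducible}. Assume also that the numbers $\mathrm{tr}(\Delta P_b^{-1}\Delta P_b)$ are distinct. This trace is a nonconstant function of $P_b$, as permutation matrices show. The assumptions therefore hold wherever some nonzero polynomial in the entries does not vanish. They are unaffected by rescaling rows, so they hold for almost every table.

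On functions of the context, define
\[
(A_yu)(a,b)=\sum_{g(c)=y}P_b(a,c)\,u(b,c),\qquad A=\sum_yA_y.
\]
Then $\Pr(y_1,\dotsc,y_j)=(A_{y_1}\dotsm A_{y_j}1)(w)$. The operator $A$ is invertible. For $i<n$, conjugation $L\mapsto ALA^{-1}$ turns multiplication by a function of slot $i$ into multiplication by the same function of slot $i+1$.

Let $n\ge2$ and run the algorithm with $B_y=A_y$ and $u=1$. Then $H_n$ is multiplication by $g$ in the last slot. On the block of functions $u(b,\cdot)$ with $b$ fixed, $H_n$ acts as $\Delta$ and $H_0$ acts as $P_b^{-1}\Delta P_b$. These blocks are absolutely irreducible and pairwise inequivalent. By the Burnside--Jacobson density theorem, $H_0$ and $H_n$ generate all block diagonal matrices. Hence $\mathcal Z$ consists of the functions of slots $1,\dotsc,n-1$. After $i$ repetitions in Step 4, $\mathcal C$ consists of the functions of slots $i+1,\dotsc,n$. Thus $e_c$ is the indicator of $x_n=c$, $e_v$ is the indicator of $v$, and the output is correct.

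The algebra generated by the $A_y$ contains $A^{-1}$, and hence all diagonal matrices. It also contains $A^n$, whose entries are positive, so it is the full matrix algebra. The vectors $A_{y_1}\dotsm A_{y_j}1$ therefore span, and $j<N^n$ suffices because their span grows until it stabilizes. The same holds for the functionals $u\mapsto(A_{y_1}\dotsm A_{y_j}u)(w)$.

The Hankel matrix indexed by such words thus has rank $N^n$. Any realization of dimension at most $N^n$ that matches words of length up to $2N^n-1$ gives another rank factorization of it, and so differs from ours by a change of basis. The output of the algorithm does not depend on the basis.

In particular, a second model has $N'=N$, and its $H_0',H_n'$ generate an algebra of dimension $N^{n+1}$. That algebra must again consist of all block diagonal matrices. The algorithm is then correct for the second model too, which proves (1).

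For (2), let $\tau$ exchange the two tokens and put $U=I+\epsilon(\tau-I)$. This operator fixes $1$, commutes with functions of $g$, and preserves evaluation at $w$. For small $\epsilon$, the matrix $UAU^{-1}$ is therefore a positive table with the same response laws. It varies with $\epsilon$ unless $\tau A=A\tau$, and there are only finitely many relabelings.
\end{proof}

\subsection*{The response law near a peak}

Now consider a model with a peak $o$, and put $q=g(o)-g$. Let $\cO$ be the ring of formal power series on $T$ at $o$, with maximal ideal $\fm$. A \emph{distribution of order at most $j$} is a linear functional on $\cO/\fm^{j+1}$. We use the same symbol for a smooth function and its Taylor series.

In Morse coordinates, $q=|x|^2$ and $\mu=\rho\,dx$. Define $\delta_k:\cO\to\R$ by
\[
\int_{S^{d-1}}(h\rho)(r\omega)\,d\omega\ \sim\ \sum_{k\ge0}\delta_k(h)\,r^{2k}.
\]
Equivalently, as $\tau\downarrow0$,
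\begin{equation}
\label{eq:laplace}
\int he^{-q/\tau}d\mu\ \sim\ \tfrac12\sum_k\Gamma(k+\tfrac d2)\,\delta_k(h)\,\tau^{k+d/2}.
\end{equation}
Thus $\delta_k$ is independent of coordinates. By Laplace's method, it depends continuously on finitely many Taylor coefficients of $q$ and $\rho$ in any chart. It vanishes on $\fm^{2k+1}$, and $\delta_k(qh)=\delta_{k-1}(h)$, where $\delta_{-1}=0$. Define the ideals
\[
J_k=\{h:\delta_k(\lambda h)=0\text{ for all }\lambda\in\cO\}.
\]
In Morse coordinates $J_k$ does not depend on the unit $\rho$, so its codimension depends only on $d$ and $k$.

\begin{lemma}
\label{lem:delta}
\begin{enumerate}
\item $\fm^{2k+1}\subseteq J_k\subseteq\fm^{k+1}$.
\item The functionals $\delta_j(u\,\cdot)$ with $u\in\fm^j$ are exactly the distributions of order at most $j$.
\item $\fm^j=\sum_{0\le i\le j/2}q^iJ_{j-2i-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h$ has order exactly $i\le j$, then $u=q^{j-i}h$ lies in $\fm^j$ and $\delta_j(uh)=\delta_i(h^2)>0$. This gives (1) and, by duality, (2).

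By (1), the right side of (3) is an ideal contained in $\fm^j$. Take Morse coordinates with $\rho=1$. A harmonic form of degree $l$ is orthogonal on the sphere to all forms of lower degree, so it lies in $J_{l-1}$. Every form of degree $j$ is a sum of terms $q^ih$ with $h$ harmonic of degree $j-2i$. This gives the other inclusion.
\end{proof}

Let $\cO_n$ be the ring of formal series on $T^n$ at $(o,\dotsc,o)$, with the topology given by powers of its maximal ideal. Let $\fm_i$ be the ideal generated by the coordinates of slot $i$. A superscript on a distribution names the variable on which it acts. Put $\delta_\bk=\delta_{k_1}\otimes\dotsb\otimes\delta_{k_n}$, and define continuous operators on $\cO_n$ by
\[
(A_ku)(a,b)=\delta_k^c\big[p(a,b,c)\,u(b,c)\big].
\]
For $x=(x_1,\dotsc,x_n)$ and $z=(x_{n+1},\dotsc,x_{2n})$, let $K(x,z)=\prod_{t=1}^np(x_t,\dotsc,x_{t+n})$. The \emph{pasts} and \emph{futures} are the following elements of $\cO_n$:
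\[
\lambda_\bk(z)=\delta_\bk^x\big[K(w,x)K(x,z)\big],\qquad u_\bk(x)=\delta_\bk^zK(x,z)=A_{k_1}\dotsm A_{k_n}1.
\]

\begin{lemma}
\label{lem:realization}
Suppose that the pasts and the futures each span a dense subspace of $\cO_n$. If a second model has a peak and $\cL'_{3n+1}(w')=\cL_{3n+1}(w)$, then $d'=d$ and $g'(o')=g(o)$. Moreover, there is a linear homeomorphism $U:\cO_n\to\cO_n'$ with
\[
U1=1,\quad U(q(x_i)u)=q'(x_i)Uu,\quad UA_k=A_k'U,\quad U\fm_i^j=\fm_i'^{\,j}
\]
for all $i,j,k$. It also maps $u_g=\int g(c)p(\cdot,c)\mu(dc)$ to $u'_{g'}$.
\end{lemma}

\begin{proof}
The law determines $\max g$. Near zero, the joint density of the variables $r_t=\sqrt{q(x_t)}$ is $\prod_tr_t^{d-1}$ times a smooth positive function. This determines $d$. The Taylor coefficients of that function, for $2n+j$ measurements, are the numbers
\begin{equation}
\label{eq:data}
\delta_\bk(\lambda u),\qquad \lambda\text{ a past},\quad u=A_{l_1}\dotsm A_{l_j}1,\quad 0\le j\le n+1.
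\end{equation}
These numbers therefore agree in the two models. Weighting the law of the first $2n$ measurements by the next measurement gives the same conclusion for $u=u_g$, which we add to the list.

Let $J_\bk$ be the radical of the bilinear form $\delta_\bk(\lambda u)$ on $\cO_n$. The quotient $\cO_n/J_\bk=\bigotimes_i\cO/J_{k_i}$ has the same finite dimension in both models. By density, the matrix \eqref{eq:data} has rank equal to this dimension, so the primed families also span their quotient. In either quotient, the linear relations among the $u$ are the column relations of this matrix, and those among the $\lambda$ are its row relations.

Hence $u\mapsto u'$ and $\lambda\mapsto\lambda'$ define isomorphisms of the quotients, compatibly in $\bk$. By Lemma \ref{lem:delta}(1), their inverse limits are linear homeomorphisms $U,V:\cO_n\to\cO_n'$ with
\begin{equation}
\label{eq:pairing}
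\delta'_\bk(V\lambda\cdot Uu)=\delta_\bk(\lambda u)\qquad\text{for all }\lambda,u\in\cO_n\text{ and all }\bk.
\end{equation}
By construction $U1=1$. Also $UA_k=A'_kU$ holds on futures, and hence everywhere. Multiplication by $q(x_i)$ lowers $k_i$ by one in \eqref{eq:pairing}, so $U$ intertwines it with multiplication by $q'(x_i)$.

Finally, let $J_k^{(i)}$ consist of the series whose coefficients, as series in the slots other than $i$, lie in $J_k$. By Lemma \ref{lem:delta}(2), it is the intersection of the $J_\bk$ with $k_i=k$. So $U$ maps it onto its primed counterpart. Lemma \ref{lem:delta}(3) now gives $U\fm_i^j=\fm_i'^{\,j}$.
\end{proof}

\subsection*{Local rigidity}

The map $U$ is the linear ambiguity described in the Introduction. We give four conditions under which it must be a change of variables. Use coordinates in which $o=0$, write elements of $\cO_n$ as series in $(a,b)$, and let $\cR$ be the ring of series in $b$ alone.

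\begin{description}
\item[(C1)] For every $j$, the matrix $\big(\partial_a^\alpha\partial_c^\gamma p(0,0,0)\big)_{|\alpha|,|\gamma|\le j}$ is invertible.
\end{description}
The corresponding matrix at $(0,b,0)$ is then invertible over $\cR$. Let $F_j$ be the $\cR$-span of the series $\partial_c^\gamma p(a,b,0)$ with $|\gamma|\le j$. It follows that
\begin{equation}
\label{eq:split}
\cO_n=F_j\oplus\fm_1^{j+1}\qquad\text{for all }j.
\end{equation}
Hence $\cO_n=\prod_jG_j$, where $G_j=F_j\cap\fm_1^j\cong\fm_1^j/\fm_1^{j+1}$. In this way the sampling law supplies its own notion of homogeneous degree in $a$. Let $\Pi_j$ be the $\cR$-linear projection onto $G_j$. Put
\[
Q_k=\sum_j\Pi_{j+k}\,q(a)\,\Pi_j,\qquad \bar\delta_k=\delta_k^a/\delta_0(1),\qquad I_k=\bar\delta_k(Q_{2k}\Pi_01)\in\cR.
\]
The series $I_k$ will play the role of delay coordinates for the tokens that stay in the window.

\begin{description}
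\item[(C2)] The differentials of $I_2,\dotsc,I_{(n-1)d+1}$ at $b=0$ are independent.
\item[(C3)] For every $j\ge j_0$, the elements $Q_{k_1}\dotsm Q_{k_l}\Pi_01$ with $\sum k_i=j$ span $G_j$ over $\cR$. The constant $j_0=j_0(d)$ is chosen in Lemma \ref{lem:generic123}.
\item[(C4)] The pasts and the futures each span a dense subspace of $\cO_n$.
\end{description}
None of these conditions depends on the coordinates.

\begin{proposition}
\label{prop:local}
Let $n\ge2$, and let a model with a peak satisfy (C1)--(C4). Let any second model with a peak satisfy $\cL'_{3n+1}(w')=\cL_{3n+1}(w)$. Then there is a formal diffeomorphism $\hat\Phi:(T',o')\to(T,o)$ such that, as formal series,
\begin{equation}
\label{eq:conjugate}
g'=g\circ\hat\Phi,\qquad p'(a,b,c)=\eta(c)\,p(\hat\Phi a,\hat\Phi b,\hat\Phi c).
\end{equation}
Here $\hat\Phi$ acts on each slot separately, and $\eta=\hat\Phi^*\mu/\mu'$.
\end{proposition}

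\begin{proof}
Take $U$ from Lemma \ref{lem:realization}.

\emph{Step 1: $U$ preserves the grading.} Lemma \ref{lem:delta}(2) gives $F_j=A_j(\fm_n^j)$ in each model. Hence $UF_j=F_j'$, and \eqref{eq:split} holds for the second model as well. So $\Pi'_j$, $Q'_k$ and $I'_k$ are defined, and
\[
U\Pi_j=\Pi_j'U,\qquad UQ_k=Q_k'U.
\]

\emph{Step 2: $U$ is multiplicative modulo $\fm_1$.} Let $\Theta:\cR\to\cR'$ be the map induced by $U$ on $\cO_n/\fm_1$. It is continuous, $\Theta1=1$, and $U\Pi_0v=\Pi_0'\Theta v$ for $v\in\cR$.

Let $u\in\fm_1^{2k}$ and $v=\bar\delta_ku$. For every $\lambda\in\cO_n$, both $\bar\delta_k(\lambda u)$ and $\bar\delta_k(\lambda q(a)^kv)$ equal $\lambda(0,b)v$. Thus $u-q(a)^kv\in J_k^{(1)}$. Applying $U$ and then $\bar\delta_k'$ gives
\[
\bar\delta_k'(Uu)=\bar\delta_0'(Uv)=\Theta(\bar\delta_ku).
\]
Now take any $v\in\cR$ and apply this identity to $u=Q_{2k}\Pi_0v$. By $\cR$-linearity it becomes $\Theta(I_kv)=I_k'\,\Theta v$. By (C2), the polynomials in the $I_k$ are dense in $\cR$. Therefore $\Theta$ is a ring isomorphism.

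\emph{Step 3: $U$ respects multiplication by $\cR$.} For $v\in\cR$, put
\[
\Xi_v(u)=U(vu)-(\Theta v)\,Uu.
\]
By Step 2, $\Xi_v$ vanishes on $G_0=\Pi_0\cR$. Also $\Xi_vQ_k=Q_k'\Xi_v$. By (C3) and continuity, $\Xi_v$ vanishes on $\fm_1^{j_0}$. For any $u$ we then have $q'(a)^{j_0}\Xi_v(u)=\Xi_v(q(a)^{j_0}u)=0$. Since $\cO'_n$ is a domain,
\begin{equation}
\label{eq:last}
U\big(v(x_2,\dotsc,x_n)\,u\big)=(\Theta v)(x_2,\dotsc,x_n)\,Uu.
\end{equation}

\emph{Step 4: shifting the window.} The operators $A_k$ have no common kernel. Indeed, if $A_ku=0$, then the $\cR$-valued distribution $\delta_k^c(u\,\cdot)$ annihilates $p$, so it is zero by (C1). This puts $u$ in $J_k^{(n)}\subseteq\fm_n^{k+1}$. Through $U$, the $A'_k$ have no common kernel either.

We have $A_k(v(x_1,\dotsc,x_{n-1})u)=v(x_2,\dotsc,x_n)A_ku$, and likewise for $A'_k$. By \eqref{eq:last}, the two sides of
\begin{equation}
\label{eq:first}
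U\big(v(x_1,\dotsc,x_{n-1})\,u\big)=(\Theta v)(x_1,\dotsc,x_{n-1})\,Uu
\end{equation}
have the same image under every $A_k'$, so they are equal. Because $n\ge2$, equations \eqref{eq:last} and \eqref{eq:first} together cover every slot. Hence $U$ is a ring isomorphism.

For $h\in\cO$, let $h_i=U(h(x_i))$. For $i<n$, the same two equations show that $h_i$ does not involve $x_n$, and that $h_{i+1}$ is $h_i$ with its variables shifted by one slot. If $h_1$ involved $x_l$ with $l\ge2$, then $h_{n+1-l}$ would involve $x_n$, which is impossible. So $h_1$ involves only $x_1$. It follows that $U$ is substitution of a single formal diffeomorphism $\hat\Phi$ in every slot.

\emph{Step 5: the density.} We have $q'=q\circ\hat\Phi$, which gives the first identity in \eqref{eq:conjugate}. Realize $\hat\Phi$ by a smooth germ using Borel's lemma, and change variables in \eqref{eq:laplace}. This gives $\delta_k(h)=\delta_k'(\eta\cdot h\circ\hat\Phi)$. The relation $UA_k=A_k'U$ now says that
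\[
\delta_k'^{\,c}\big[(\eta\cdot p\circ\hat\Phi-p')\,u\big]=0
\]
for all $k$ and all series $u(b,c)$. Lemma \ref{lem:delta}(2) gives the second identity.
\end{proof}

\subsection*{The conditions are generic}

In this subsection $(s,g)$ ranges over the space in Theorem \ref{thm:analytic} or the space in Theorem \ref{thm:softmax}, restricted to the open set on which $g$ has a peak. As a chart at $o$ we use a linear projection $X\to\R^d$, so that polynomials in the chart are polynomials on $X$.

\begin{lemma}
\label{lem:generic123}
Conditions (C1), (C2) and (C3) hold on a residual set.
\end{lemma}

\begin{proof}
Multiplying $p$ by a unit $\alpha(a,b)$ preserves (C1), conjugates $\Pi_j$ and $Q_k$ by $\alpha$, and leaves $I_k$ unchanged. We may therefore test the conditions on $e^{s-s(0)}$ in place of $p$.

Split them into countably many pieces: (C1) for one $j$, (C2), and (C3) for one $j$. Include in each piece the finitely many cases of (C1) needed to define it. By Nakayama's lemma, (C3) can be tested in $\fm_1^j/\fm_1^{j+1}$ at $b=0$. Each piece then says that certain matrices have full rank. These matrices depend continuously on finitely many Taylor coefficients at the peak, so each piece is open.

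Write $q_l$ for the part of $q$ of degree $l$. On $\fm^{2k}$, the functional $\bar\delta_k$ depends only on $q_2$. With $o$ and $q_2$ fixed, the matrix entries are thus rational functions of the remaining coefficients of $s$ and $q$. To prove density, it suffices to find for each piece one polynomial pair $(s^*,q^*)$ with $q_2^*=q_2$ that satisfies it. The piece then fails at only finitely many points of the segment from $(s,q)$ to $(s^*,q^*)$, and near the start of this segment $o$ is still the peak.

We use scores $s^*=\langle\xi(a,b),c\rangle$ in the chart, with $\xi=a+O(|a|^2)$. Up to a function of $(a,b)$, these are softmax scores, so they lie in both spaces. They satisfy (C1). For them, $G_j$ consists of the forms of degree $j$ in $\xi$ with coefficients in $\cR$, and $\Pi_01=1$.

For (C2), let $b_1,\dotsc,b_{(n-1)d}$ be the scalar coordinates of $b$. Keep $q$ and define $\xi$ by
\[
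a=\Big(1+\sum_ib_i\,q_2(\xi)^i\Big)\xi,
\]
truncating both series at a high order. Modulo terms quadratic in $b$, the part of $q(a)$ of degree $2k$ in $\xi$ is
\[
q_{2k}(\xi)+\sum_{i<k}(2k-2i)\,b_i\,q_2(\xi)^i\,q_{2k-2i}(\xi).
\]
Thus $\partial I_k/\partial b_i(0)$ equals $0$ for $i\ge k$ and $2$ for $i=k-1$. The Jacobian in (C2) is triangular and invertible.

For (C3), take $\xi=a$, so that $Q_k$ is multiplication by $q_k^*(a)$. Let $q^*-q_2$ be the sum of monomials $a_i^{k_i}$, $a_i^{k_i+1}$ and $a_i^{k_{il}}a_l$, for $1\le i,l\le d$ with $l\ne i$. Choose the exponents so that the degrees are distinct and at least $3$.

Every monomial of sufficiently large degree is a product of these. To see this, choose a variable $a_i$ with the largest exponent. Use the third kind of factor to supply the variables that have small exponents. All remaining exponents are large, and the first two kinds supply them. Any sufficiently large degree serves as $j_0(d)$.
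\end{proof}

\begin{lemma}
\label{lem:perturb}
Let $E\subset\cO_n$ be finite dimensional. There are arbitrarily small polynomial perturbations of $g$, with the same peak, after which the $\delta_\bk$ have no common kernel on $E$.
\end{lemma}

\begin{proof}
Let $k>r$ and $\phi\in\fm^{2k+2-r}$, and replace $q$ by $q+\epsilon\phi$. Expanding $e^{-\epsilon\phi/\tau}$ in \eqref{eq:laplace} shows that $\delta_i(h)$ becomes the finite sum
\[
\sum_{j\ge0}\frac{(-\epsilon)^j}{j!}\,\frac{\Gamma(i+j+d/2)}{\Gamma(i+d/2)}\,\delta_{i+j}(\phi^jh).
\]
The $j$-th term vanishes when $j(2k-r)>2i$. So $\delta_i$ is unchanged for $i<k-r$, and $\delta_k$ changes by exactly $-\epsilon(k+d/2)\,\delta_{k+1}(\phi\,\cdot)$. Take $\phi$ to be a high-order truncation of $q^{k+1-r}u$ with $u\in\fm^r$. By Lemma \ref{lem:delta}(2), we can in this way add to $\delta_k$ a small multiple of any distribution of order at most $r$.

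Let $E_0$ be the common kernel on $E$. It is already cut out by the $\bk$ with entries at most some $k_0$. If $0\ne h\in E_0$, choose $r$ and distributions $\nu_i$ of order at most $r$ with $(\nu_1\otimes\dotsb\otimes\nu_n)h\ne0$. Choose $k_i>k_{i-1}+r$ for $1\le i\le n$. For $i=1,\dotsc,n$ in turn, add $\epsilon_i\nu_i$ to $\delta_{k_i}$ so that
\[
(\delta_{k_1}\otimes\dotsb\otimes\delta_{k_i}\otimes\nu_{i+1}\otimes\dotsb\otimes\nu_n)h\ne0.
\]
This expression is affine in $\epsilon_i$, and its slope is nonzero by the previous step, so $\epsilon_i$ may be arbitrarily small. The new common kernel lies in $E_0$ and omits $h$. Repeat at most $\dim E$ times.
\end{proof}

\begin{lemma}
\label{lem:generic4}
Condition (C4) holds on a residual set.
\end{lemma}

\begin{proof}
For fixed $r$, it is an open condition that the pasts and the futures each span the $r$-jets. To prove density we may assume (C1), by Lemma \ref{lem:generic123}.

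We claim that $\nu^xK(x,z)\ne0$ for every nonzero distribution $\nu$ on $\cO_n$ of order at most $r$. Suppose that $\nu^xK=0$. We show by descending induction on $i$ that
\[
\nu^x\Big[h\prod_{t\le i}p(x_t,\dotsc,x_{t+n})\Big]=0\quad\text{for every series }h(x_{i+1},\dotsc,x_{2n}).
\]
For $i=n$ this is the hypothesis. In the product, $x_{i+n}$ occurs only in the $i$-th factor. Differentiate in that variable at $0$, and take combinations whose coefficients are series in $x_{i+1},\dotsc,x_{i+n-1}$. By (C1), this replaces the $i$-th factor by any chosen monomial in $x_i$, up to terms that $\nu$ annihilates. Since $\nu^x$ is linear over series in $z$, the statement follows for $i-1$. At $i=0$ it says that $\nu=0$, which proves the claim.

Condition (C1) is symmetric in $a$ and $c$, so reversing time shows that $\nu^zK(x,z)\ne0$ as well. Apply Lemma \ref{lem:perturb} to the span of all the series $\nu^xK$ and $K(w,\cdot)\,\nu^zK$. The perturbation changes neither $p$ nor $o$. Afterwards no nonzero $\nu$ of order at most $r$ annihilates all futures or all pasts.
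\end{proof}

\subsection*{From the peak to the whole space}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
For $a\in T$, let $\Lambda(a)$ be the Taylor polynomial of degree $2d+1$, at $c=o$, of
\[
\log p(a,o,\dotsc,o,c)-\log p(a,o,\dotsc,o,o).
\]
It is an open condition that $\Lambda$ embeds $T$. It is also dense. Indeed, adding $\sum_{i=1}^{2d+1}\ell_i(a)c_1^i$ to the score, where $c_1$ is a chart coordinate, adds an arbitrary linear map $X\to\R^{2d+1}$ to $2d+1$ components of $\Lambda$. For almost every linear map those components form an embedding, by the prevalent form of Whitney's theorem \cite{syc}. So a residual set of models has a peak, satisfies (C1)--(C4), and has $\Lambda$ an embedding.

Take $\hat\Phi$ and $\eta$ from Proposition \ref{prop:local}. Define $\Lambda'$ on $T'$ in the same way as $\Lambda$, using the series
\[
p'(a,o',\dotsc,o',\hat\Phi^{-1}c)\big/\eta(\hat\Phi^{-1}c).
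\]
Only finitely many coefficients of $\hat\Phi$ and $\eta$ enter, so $\Lambda'$ is analytic on $T'$. By \eqref{eq:conjugate}, its Taylor series at $o'$ is $\Lambda\circ\hat\Phi$.

The set $\Lambda(T)$ is a compact analytic submanifold. Its local equations, composed with $\Lambda'$, have zero Taylor series at $o'$, and so vanish near $o'$. The set of points near which $\Lambda'$ takes values in $\Lambda(T)$ is open, and it is closed by the identity theorem. It is therefore all of $T'$. Thus $\Phi=\Lambda^{-1}\circ\Lambda'$ is an analytic map $T'\to T$ with Taylor series $\hat\Phi$.

The square of the Jacobian $\Phi^*\mu/\mu'$ is analytic on $T'$. By analytic continuation of \eqref{eq:conjugate},
\[
g'=g\circ\Phi,\qquad p'(v,c)^2=(\Phi^*\mu/\mu')(c)^2\,p(\Phi v,\Phi c)^2
\]
everywhere. Since $p'>0$, the Jacobian never vanishes, and so $\Phi$ is a covering map. Every point of $\Phi^{-1}(o)$ maximizes $g'$, so the covering has one sheet. The two displayed identities now give the conclusion.
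\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:softmax}]
Since $nd\ge D$, it is an open and dense condition that $f|_{T^n}$ is a submersion at $(o,\dotsc,o)$. Assume this together with (C1)--(C4), and apply Proposition \ref{prop:local}.

Translate each model so that its peak is the origin. Then absorb $e^{\langle f(0),c\rangle}$ into $\mu$ and renormalize, so that $f(0)=0$, and do the same in the second model. These operations leave the transition laws unchanged, so \eqref{eq:conjugate} still holds, with the new densities. Put $\psi(h)=\log\int e^{\langle h,c\rangle}\mu(dc)$, and let $\iota$ be the Taylor series of the inclusion $T\to X$. Then \eqref{eq:conjugate} reads
\[
\langle f'(v),\iota'(c)\rangle-\psi'(f'(v))=\log\eta(c)+\langle f(\hat\Phi v),\iota(\hat\Phi c)\rangle-\psi(f(\hat\Phi v)).
\]
Setting $v=0$ gives $\eta=1$. Setting $c=0$ then separates the identity into two:
\[
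\psi'(f'(v))=\psi(f(\hat\Phi v)),\qquad \langle f'(v),\iota'(c)\rangle=\langle f(\hat\Phi v),\iota(\hat\Phi c)\rangle.
\]

The $D$ components of $\iota$ are linearly independent because the peak is spanning. Those of $f$ are linearly independent because $f$ is a submersion. So the right side of the second identity, as a matrix of coefficients in $v$ and $c$, has rank $D$. Hence $D'=D$, and by uniqueness of rank factorizations $f'=M^\top(f\circ\hat\Phi)$ for an invertible matrix $M$.

Composition with a formal submersion is injective on power series. The first identity therefore shows that $\psi'(M^\top h)$ and $\psi(h)$ have the same Taylor series at $h=0$. Thus the compactly supported measures $M_*\mu'$ and $\mu$ have the same moments, and so they are equal. Taking supports gives $M(T')=T$.

Finally, Lemma \ref{lem:realization} gives $u'_{g'}=u_g\circ\hat\Phi$, where
\[
u_g(v)=e^{-\psi(f(v))}\int g(c)\,e^{\langle f(v),c\rangle}\mu(dc).
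\]
The same argument shows that $M_*(g'\mu')$ and $g\mu$ have the same moments. So $g'=g\circ M$ holds $\mu'$-almost everywhere, and hence on $T'$ by continuity. Undoing the normalizations makes $M$ affine and introduces the factor $e^\ell$.
\end{proof}

\end{document}
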